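\documentclass[12pt,letterpaper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ld}{\lambda}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\inte}{\operatorname{int}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Short Proof of Self-Concordance for the Family of Augmented Dual Functions in Separable Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent {\bf Abstract.} In this paper, we give a short proof of a theorem of
Necoara and Suykens: the dual functions obtained by adding a self-concordant
barrier to a Lagrangian form a strongly self-concordant family. We keep the
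barrier parameter fixed and follow the primal minimizer as the multiplier moves
along a line. In the local norm, the acceleration of this curve is at most the
self-concordance constant times its squared speed, and the required inequalities
then take one line each. The theorem is obtained under its original assumptions
and with its original constants, without Legendre transforms or formulas for
inverse matrices.

\section{Introduction}

Does one need a formula for the Hessian of a dual function in order to control
its variation? This paper shows that, for dual functions smoothed by a
self-concordant barrier, one does not. Such functions $d(t,\ld)$, with barrier
parameter $t$ and multiplier $\ld$, were used for decomposition in linear
programming by Kojima et al.\ \cite{KojMeg:93} and in stochastic convex
programming by Zhao \cite{Zha:05}. Necoara and Suykens
\cite[Theorem 3.1]{NecSuy:09} treated a more general model with local equality
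constraints. They proved that $\{d(t,\cdot)\}_{t>0}$ is a strongly
self-concordant family, so that the path-following theory of Nesterov and
Nemirovskii \cite{NesNem:94} applies to it. Related results for barrier recourse
functions are given in \cite{CheMeh:07,MehOze:09}.

The proof in \cite{NecSuy:09}, which builds on \cite{Zha:05}, handles the three
defining inequalities of such a family separately. The first is reduced to the
theorem that the Legendre transformation preserves self-concordance
\cite[Theorem 2.4.1]{NesNem:94}. For the second, the partitioned matrix of the
optimality system is inverted, which gives the derivative of the minimizer in
$t$ and the formula
\[
\nabla^2 d = B\,[H^{-1}-H^{-1}A^T(AH^{-1}A^T)^{-1}AH^{-1}]\,B^T ,
\]
where $H$ is the primal Hessian and $A$, $B$ are the constraint matrices. For
the third, this formula is differentiated in $t$ and simplified by projection
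identities. The later inexact methods \cite{TraNec:11,LiuTra:19} quote the
self-concordance of $d(t,\cdot)$ from the earlier papers, and we know of no
simpler proof of the full theorem in the literature.

Our argument takes the derivatives in the opposite order. The derivative of $d$
in $t$ is minus the value of the barrier at the minimizer. If this derivative is
taken \emph{first}, only derivatives in $\ld$ remain, and they can all be computed
along one curve. The ingredients are known. The formula for the derivative in $t$
is a case of the envelope theorem, and it is used in
\cite[Lemma 3.6]{TraNec:11} and \cite[Lemma 2]{TraNec:12} to compare values of
$d$ for different $t$. Differentiating an optimality condition along a path of
minimizers is a standard device in the analysis of predictor-corrector methods;
see e.g.\ \cite[Section 5]{DvuNes:24}. What we add is the observation that these
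two devices together give the whole theorem.

The resulting simplifications are these:\\
(i) One computation, with two vectors, replaces the three separate arguments.\\
(ii) The theorem on Legendre transforms, the inversion of the optimality system,
and the computation of the derivatives in $t$ of the minimizer and of the above
matrix formula are all dispensed with.\\
(iii) The three inequalities are seen to need no rank condition.

Section \ref{spf} recalls the model and Section \ref{s_sc} contains the complete
proof. Section \ref{s_apl} draws the consequence for separable problems. No result
of \cite{NecSuy:09} is used.

Our notation follows \cite{NecSuy:09}. A prime stands for the partial derivative
in $t$, and $\nabla$ for differentiation in the vector argument. The third
differential of $g$ is written $\nabla^3 g(x)[w_1,w_2,w_3]$. For symmetric
matrices, $P \preceq R$ means that $R-P$ is positive semidefinite.

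\section{Problem Formulation}
\label{spf}

The motivating problem is the separable convex program
\begin{equation}
\label{scp}
\min\Big\{\sum_{i=1}^N f_i(x_i):\ \sum_{i=1}^N B_ix_i=b,\ \ A_ix_i=a_i,\ \
x_i\in X_i\ \ \forall i\Big\}.
\end{equation}
Attach a multiplier $\ld\in\rset^m$ to the coupling constraint, and replace each
condition $x_i \in X_i$ by a barrier term with weight $t>0$. The Lagrangian then
splits into $N$ independent problems. With the index $i$ dropped, each has the
form
\begin{equation}
\label{prototype}
\min_{x\in Q}\ \{F_t(x)+\langle \ld,Bx\rangle\},\qquad
F_t:=f+t\phi,\qquad Q:=\{x\in\inte(X): Ax=a\},
\end{equation}
where $X\subseteq\rset^n$, $\phi$ is a barrier for $X$, $A\in\rset^{p\times n}$
and $B\in\rset^{m\times n}$. The \emph{augmented dual function} is the negative
of the optimal value:
\[
d(t,\ld):=\max_{x\in Q}\ \{-F_t(x)-\langle \ld,Bx\rangle\}.
\]

\section{Self-Concordance of the Augmented Dual Function}
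\label{s_sc}

We first fix the terminology, in the normalization of \cite{NecSuy:09}.

\begin{definition}
Let $g$ be a closed convex function of class ${\cal C}^3$ on its open domain. It
is \emph{$M$-self-concordant} if, for all $x$ in the domain and all $w$,
\begin{equation}
\label{d_sc}
|\nabla^3 g(x)[w,w,w]|\le M\big(w^T\nabla^2 g(x)w\big)^{3/2}.
\end{equation}
An \emph{$N_\phi$-self-concordant barrier} for $X$ is a $2$-self-concordant
function $\phi$ with domain $\inte(X)$ which also satisfies
\begin{equation}
\label{d_scb}
\langle\nabla\phi(x),w\rangle^2\le N_\phi\, w^T\nabla^2\phi(x)w .
\end{equation}
\end{definition}

The next notion is \cite[Definition 3.1.1]{NesNem:94}, for functions defined on
all of $\rset^m$ and with the scaling parameters $\gamma_t=\mu_t=1$, as in
\cite{NecSuy:09}.

\begin{definition}
\label{d_family}
A function $d:(0,\infty)\times\rset^m\to\rset$ defines a \emph{strongly
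self-concordant family} with parameters $\alpha_t,\xi_t,\eta_t$ if the following
two conditions hold.\\
(i) The function $d$ is convex in $\ld$. It is jointly continuous together with
its first three derivatives in $\ld$, and the first two of these are continuously
differentiable in $t$. Its sublevel sets are closed in
$(0,\infty)\times\rset^m$.\\
(ii) At every $(t,\ld)$ and for every $h\in\rset^m$,
\begin{align}
\label{fam1} |\nabla^3 d[h,h,h]| &\le \alpha_t\,(h^T\nabla^2 d\,h)^{3/2},\\
\label{fam2} |\langle\nabla d',h\rangle| &\le (2\xi_t/\alpha_t)\,(h^T\nabla^2 d\,h)^{1/2},\\
\label{fam3} |h^T\nabla^2 d'\,h| &\le 2\eta_t\; h^T\nabla^2 d\,h .
\end{align}
\end{definition}

Beyond calculus we need two textbook facts, both of which the original proof
also quotes.

\begin{proposition}
\label{p_basic}
(i) \cite[Theorems 4.1.3 and 4.1.4]{Nes:04} A self-concordant barrier for a
compact convex set $X$ has a positive definite Hessian on $\inte(X)$ and tends to
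$+\infty$ at the boundary of $X$.\\
(ii) \cite{Ban:38}, \cite[Appendix 1]{NesNem:94} If a symmetric trilinear form
$T$ on a Euclidean space satisfies $|T[w,w,w]|\le M\|w\|^3$ for all $w$, then
$|T[u,u,w]|\le M\|u\|^2\|w\|$ for all $u,w$.
\end{proposition}

\begin{proof}[Proof of (ii)]
We recall the classical argument for completeness. Let $C$ be the maximum of
$T[u,u,w]$ over unit vectors $u,w$. Choose a maximizing pair whose inner product
$c$ is largest; then $c\ge0$, since $u$ may be replaced by $-u$. Equality must
hold in
\[
4C=T[u+w,u+w,u]-T[u-w,u-w,u]\le C\|u+w\|^2+C\|u-w\|^2=4C,
\]
so $\big((u+w)/\|u+w\|,\,u\big)$ is also a maximizing pair. Its inner product
$\sqrt{(1+c)/2}$ exceeds $c$ unless $c=1$. Hence $u=w$ and $C\le M$.
\end{proof}

The hypotheses are those of \cite[Assumption 3.1]{NecSuy:09}.

\begin{assumption}
\label{ass}
The set $X$ is compact and convex, $Q\neq\emptyset$, and $\phi$ is an
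$N_\phi$-self-concordant barrier for $X$. The matrix
$\left[\begin{smallmatrix}A\\ B\end{smallmatrix}\right]$ has full row rank and
$p<n$. The function $f\in{\cal C}^3(\inte(X))$ is convex and falls under one of
three cases, which determine the constant $M_t$:
\begin{itemize}
\item[(a)] $f$ is linear or quadratic, and $M_t:=2/\sqrt t$.
\item[(b)] $f$ is $M_f$-self-concordant, and $M_t:=\max\{M_f,2/\sqrt t\}$.
\item[(c)] $X=\prod_j[l_j,u_j]$ is a box,
$\phi(x)=-\sum_j\log\big((u_j-x_j)(x_j-l_j)\big)$, there is $\beta>0$ such that
for all $x\in\inte(X)$ and $w\in\rset^n$
\[
|\nabla^3 f(x)[w,w,w]|\le\beta\,\big(w^T\nabla^2 f(x)w\big)
\big(w^T\nabla^2\phi(x)w\big)^{1/2},
\]
and $M_t:=2(1+\beta)/\sqrt t$.
\end{itemize}
\end{assumption}

Two routine lemmas prepare the main computation, which is Lemma \ref{l_curve}.

\begin{lemma}
\label{l_primal}
Under Assumption \ref{ass}, the function $F_t$ satisfies \eqref{d_sc} on
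$\inte(X)$ with $M=M_t$.
\end{lemma}

\begin{proof}
Put $r=w^T\nabla^2 f(x)w$ and $q=t\,w^T\nabla^2\phi(x)w$. Let $K_t$ be $0$, $M_f$
or $\beta/\sqrt t$ in cases (a), (b), (c), respectively. Then
\[
|\nabla^3 f(x)[w,w,w]|\le K_t\,r\sqrt{r+q},\qquad
t\,|\nabla^3\phi(x)[w,w,w]|\le (2/\sqrt t)\,q\sqrt{r+q}.
\]
Adding these gives \eqref{d_sc} with the constant
$\max\{K_t,2/\sqrt t\}\le M_t$.
\end{proof}

\begin{lemma}
\label{l_env}
Under Assumption \ref{ass}, problem \eqref{prototype} has a unique solution
$x(t,\ld)$. On $(0,\infty)\times\rset^m$ the map $x$ is of class ${\cal C}^2$, the
function $d$ is of class ${\cal C}^3$, and
\begin{equation}
\label{env}
\nabla d(t,\ld)=-Bx(t,\ld),\qquad d'(t,\ld)=-\phi(x(t,\ld)).
\end{equation}
\end{lemma}

\begin{proof}
The convex function $f$ lies above a tangent plane, so it is bounded below on the
bounded set $Q$. By Proposition \ref{p_basic}(i), the objective in
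\eqref{prototype} is therefore strictly convex and tends to $+\infty$ at the
relative boundary of $Q$. It has a unique minimizer, namely the point $x\in Q$
with
\begin{equation}
\label{opt}
\langle\nabla F_t(x),w\rangle+\langle\ld,Bw\rangle=0\qquad\forall w\in\ker A.
\end{equation}
These equations are of class ${\cal C}^2$ in $(t,\ld,x)$. Their Jacobian with
respect to $x\in Q$ is the restriction of the form $\nabla^2F_t(x)$ to $\ker A$,
which is positive definite. By the implicit function theorem, $x(t,\ld)$ is of
class ${\cal C}^2$.

Now differentiate $d=-f(x)-t\phi(x)-\langle\ld,Bx\rangle$, where $x=x(t,\ld)$. The
derivatives of $x$ lie in $\ker A$, so the terms containing them cancel by
\eqref{opt}, and \eqref{env} remains. Both right-hand sides in \eqref{env} are of
class ${\cal C}^2$, hence $d$ is of class ${\cal C}^3$.
\end{proof}

In particular, the mixed derivatives in \eqref{fam2} and \eqref{fam3} may be taken
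in any order. Fix $t>0$ and $\ld,h\in\rset^m$, and consider the curve of
minimizers
\[
z(s):=x(t,\ld+sh),\qquad u:=\dot z(0),\qquad v:=\ddot z(0),
\]
where dots denote derivatives in $s$. Since $Az(s)=a$, its velocity $u$ and
acceleration $v$ lie in $\ker A$. From here on, derivatives of $d$ are evaluated at
$(t,\ld)$, and those of $F_t$ and $\phi$ at $z(0)$. We write $H:=\nabla^2F_t$ and
use the Euclidean norm $\|w\|:=(w^THw)^{1/2}$.

\begin{lemma}
\label{l_curve}
Under Assumption \ref{ass} we have $\|v\|\le M_t\|u\|^2$ and
\begin{align}
\label{id1} h^T\nabla^2 d\,h&=\|u\|^2, &
\nabla^3 d[h,h,h]&=v^THu,\\
\label{id2} \langle\nabla d',h\rangle&=-\langle\nabla\phi,u\rangle, &
h^T\nabla^2 d'\,h&=-\langle\nabla\phi,v\rangle-u^T\nabla^2\phi\,u .
\end{align}
\end{lemma}

\begin{proof}
For a fixed $w\in\ker A$, condition \eqref{opt} reads
$\langle\nabla F_t(z(s)),w\rangle=-\langle\ld+sh,Bw\rangle$. Differentiating it
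once and twice at $s=0$ gives
\begin{equation}
\label{uv}
w^THu=-\langle h,Bw\rangle,\qquad w^THv=-\nabla^3F_t[u,u,w].
\end{equation}
Take $w=v$ in the second equation. Lemma \ref{l_primal} and Proposition
\ref{p_basic}(ii) give $\|v\|^2\le M_t\|u\|^2\|v\|$, which proves the bound on
$v$.

Along the curve, \eqref{env} becomes
\[
\langle\nabla d(t,\ld+sh),h\rangle=-\langle h,Bz(s)\rangle,\qquad
d'(t,\ld+sh)=-\phi(z(s)).
\]
Differentiate each of these once and twice at $s=0$. The second gives
\eqref{id2}. The first gives $h^T\nabla^2d\,h=-\langle h,Bu\rangle$ and
$\nabla^3d[h,h,h]=-\langle h,Bv\rangle$. This is \eqref{id1}, by the first
equation of \eqref{uv} with $w=u$ and $w=v$.
\end{proof}

We can now read off the theorem.

\begin{theorem}[Necoara and Suykens]
\label{th_main}
If Assumption \ref{ass} holds, then $\{d(t,\cdot)\}_{t>0}$ is a strongly
self-concordant family with
\[
\alpha_t=M_t,\qquad \xi_t=\frac{M_t}{2}\sqrt{\frac{N_\phi}{t}},\qquad
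\eta_t=\frac{M_t}{2}\sqrt{\frac{N_\phi}{t}}+\frac1{2t}.
\]
Moreover, $\nabla^2 d$ is positive definite everywhere.
\end{theorem}

\begin{proof}
The function $d$ is of class ${\cal C}^3$ on all of $(0,\infty)\times\rset^m$, and
it is convex in $\ld$ by \eqref{id1}. This gives part (i) of Definition
\ref{d_family}. Since $f$ is convex, $\nabla^2\phi\preceq H/t$, and so
$|\langle\nabla\phi,w\rangle|\le\sqrt{N_\phi/t}\,\|w\|$ for every $w$, by
\eqref{d_scb}. Lemma \ref{l_curve} now yields
\begin{align*}
|\nabla^3 d[h,h,h]|&\le\|v\|\,\|u\|\le M_t\|u\|^3,\\
|\langle\nabla d',h\rangle|&\le\sqrt{N_\phi/t}\;\|u\|,\\
|h^T\nabla^2 d'\,h|&\le\sqrt{N_\phi/t}\;\|v\|+\|u\|^2/t
\le\Big(M_t\sqrt{N_\phi/t}+1/t\Big)\|u\|^2 .
\end{align*}
As $\|u\|^2=h^T\nabla^2d\,h$, these are \eqref{fam1}--\eqref{fam3}.

Finally, if $h^T\nabla^2d\,h=0$, then $u=0$, and \eqref{uv} shows that $B^Th$ is
orthogonal to $\ker A$. Thus $B^Th=A^Ty$ for some $y$, and the rank condition
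forces $h=0$.
\end{proof}

\begin{remark}
\label{r_main}
(i) The rank condition entered only in the last sentence of the proof.\\
(ii) The value of $M_t$ entered only through Lemma \ref{l_primal}. The theorem
therefore holds for every choice $M_t\ge\max\{K_t,2/\sqrt t\}$. In case (c) one may
take $\max\{\beta,2\}/\sqrt t$ instead of $2(1+\beta)/\sqrt t$. For earlier
sharpenings of constants of this kind, see \cite{Gli:02}.\\
(iii) In \cite{NesNem:94} the self-concordance parameter is $4/\alpha_t^2$ in our
notation, and it is taken continuously differentiable in $t$. In case (b) with
$M_f>0$, the function $M_t$ of \cite{NecSuy:09} has a corner at $t=4/M_f^2$.
Inequalities \eqref{fam1}--\eqref{fam3} have been proved at that point too. If a
differentiable parameter is wanted there, (ii) allows any smooth majorant.
\end{remark}

\section{Application to Problems with Separable Structure}
\label{s_apl}

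A single block of \eqref{scp} may violate the rank condition, for instance when it
does not appear in every coupling constraint. By Remark \ref{r_main}(i), this
causes no difficulty.

\begin{corollary}
Suppose that each block of \eqref{scp} satisfies Assumption \ref{ass}, except
possibly for the rank condition. Let $d_i$ be its augmented dual function, $N_i$
its barrier constant, and $M_{i,t}$, $\eta_{i,t}$ its parameters in Theorem
\ref{th_main}. Then $\langle\ld,b\rangle+\sum_i d_i(t,\ld)$ defines a strongly
self-concordant family with
\[
\alpha_t=\max_i M_{i,t},\qquad
\xi_t=\frac{\alpha_t}{2}\Big(\frac1t\sum_i N_i\Big)^{1/2},\qquad
\eta_t=\max_i\eta_{i,t}.
\]
\end{corollary}

\begin{proof}
The sum is of class ${\cal C}^3$ and convex in $\ld$, and the linear term does not
affect \eqref{fam1}--\eqref{fam3}. Put $q_i=h^T\nabla^2d_i\,h$ and add these
inequalities over the blocks, using $\sum_i q_i^{3/2}\le(\sum_i q_i)^{3/2}$ and
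$\sum_i\sqrt{N_iq_i}\le(\sum_iN_i)^{1/2}(\sum_iq_i)^{1/2}$.
\end{proof}

As an example, take the delay cost $f(y)=y/(c-y)$ on $(0,c)$ from the network
application in \cite{NecSuy:09}. Its third derivative is $3/(c-y)$ times its second,
so case (c) holds with $\beta=3$, as noted there. Remark \ref{r_main}(ii) lowers the
constant $M_t$ for this cost from $8/\sqrt t$ to $3/\sqrt t$.

\section{Conclusions}

We have reproved the theorem of Necoara and Suykens with unchanged hypotheses and
parameters. Once the derivative in the barrier parameter is taken first, all four
quantities in the defining inequalities are expressed through the velocity $u$ and
the acceleration $v$ of one curve of minimizers. The theorem then follows from the
estimate $\|v\|\le M_t\|u\|^2$ and the barrier inequality. The local equality
constraints, which account for much of the algebra in the original proof, only
restrict the test vectors to $\ker A$.

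\end{document}
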